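\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\phi{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\stdL}{[0,1]_{\mbox{\scriptsize\rm\L}}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\coNP}{\mathbf{coNP}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Mod}{Mod}
\DeclareMathOperator{\rep}{rep}

\begin{document}

\title{Finite-valued approximation of the MaxSAT problem\\ and a PCP theorem for MV-chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the maximum satisfiability (MaxSAT) problem of infinite-valued {\L}ukasiewicz logic can be approximated in a finite MV-chain. Instances are built from a fixed finite set of formulas by substituting variables. A dichotomy is proved for all fragments of the language that contain the two-variable formulas. If the models of each formula of the fragment can be described by linear inequalities with at most two variables each, then for every finite set of such formulas and every $\eps>0$, a single finite chain attains a $1-\eps$ fraction of the optimum on all instances. Otherwise, for some finite set and some constant ratio, instances with $m$ formulas can require chains of cardinality $2^{m/(\log m)^{O(1)}}$, and a suitable chain cannot be selected in polynomial time unless $\NP=\coNP$. The upper bound uses amenability of the affine group. The lower bounds follow from a PCP theorem in which one polynomial-time reduction is sound and complete in all MV-chains simultaneously. We also show that no reduction has this property for all MV-algebras.
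\end{abstract}

\section{Introduction}

Finite-valued semantics has long been the main tool for bounding the complexity of infinite-valued {\L}ukasiewicz logic. Mundici \cite{Mun87} placed satisfiability in the standard MV-algebra $\stdL$ in the class $\NP$ by showing that a satisfiable formula has a model in a finite chain $\MV_N=\{0,\frac1N,\dots,1\}$ where $N$ has polynomially many digits. By Aguzzoli and Ciabattoni \cite{AC}, linearly many digits are enough.

Hanikov\'a, Many\`a and Vidal \cite{HMV} study \emph{maximum satisfiability} in $\stdL$: given a multiset of formulas, how many of them can take the value $1$ together? For fixed $N$, they reduce this problem over $\MV_N$ to Boolean partial MaxSAT. They leave open whether $N$ can be chosen, or bounded, so that the infinite-valued problem reduces efficiently to a finite-valued one. The two options discussed in \cite[Section 5]{HMV} are to search through exponentially many denominators, or to use their least common multiple, which is doubly exponential.

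Large denominators are easy to force if the exact optimum is required. The formulas $x_1\leftrightarrow\neg x_1$ and $x_i\leftrightarrow(x_{i+1}\oplus x_{i+1})$, for $1\le i<m$, force $x_m=2^{-m}$. However, a Boolean assignment satisfies all but one of them. For an optimization problem, the substantial question is whether large chains are still needed when one may give up, say, one formula in a million.

We answer this question for every fragment of the language that contains the two-variable formulas. Call a formula \emph{of binary type} if its set of models is a finite union of polytopes given by rational inequalities with at most two variables each. Instances are built from a fixed finite set of formulas by substituting variables.
\begin{itemize}
\item For each finite set of formulas of binary type and each $\eps>0$, one chain $\MV_N$ attains a $1-\eps$ fraction of the optimum on all instances, whatever their size.
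\item Any other formula, together with finitely many two-variable formulas, has the opposite behaviour for some fixed $\eps>0$. There are instances with at most $m$ formulas that need $N\ge 2^{m/(\log m)^{O(1)}}$, nearly matching the upper bound $2^{O(m)}$ for the exact problem. A chain serving all such instances needs $N\ge 2^{2^{m^{\Omega(1)}}}$. Unless $\NP=\coNP$, no polynomial-time algorithm produces even a list of denominators, in binary, that contains a suitable one.
\end{itemize}

The lower bounds come from our main result, a PCP theorem for MV-chains (Theorem \ref{th_pcp}). A formula $\phi$ can be translated in polynomial time into a multiset of formulas of the forms $x$, $y\leftrightarrow\neg x$ and $z\leftrightarrow(x\oplus y)$. The multiset is satisfiable in every MV-chain in which $\phi$ is. In every other MV-chain, each assignment fails a constant fraction of it. Neither the translation nor the constant depends on the chain. For the two-element chain this is the classical PCP theorem \cite{AS,ALMSS}. The general statement does not follow by encoding an $\NP$ witness: MV-chains give continuum many satisfiability problems \cite[Theorem 6.6]{HS}, so most of these are undecidable.

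The closest earlier results concern the real field. Baartse and Meer \cite{BM} adapted Dinur's gap amplification \cite{Din} to $\NP$ over the reals, and Stade \cite{Sta} proved a PCP theorem for the existential theory of the reals; see also \cite{DHKMV} on approximation in that setting. We too follow Dinur's scheme. Here, however, there is no multiplication or division, the chain may be finite or non-Archimedean, and the encoding must not introduce any new denominator. Guruswami and Raghavendra \cite{GR} proved hardness of approximation for sparse linear equations over the integers and the reals, with imperfect completeness.

The paper is organized as follows. Section \ref{s_prelim} fixes notation and states the results we rely on. Section \ref{s_binary} treats formulas of binary type. Section \ref{s_amp} amplifies gaps of linear systems over all Abelian groups at once, and Section \ref{s_pcp} derives the PCP theorem. Section \ref{s_finite} proves the lower bounds and the dichotomy. Section \ref{s_nonchain} shows that the PCP theorem fails if MV-chains are replaced by arbitrary MV-algebras.

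\section{Preliminaries and problem formulations}
\label{s_prelim}

Formulas are written in the connectives $\neg$ and $\oplus$, and $\odot,\vee,\wedge,\leftrightarrow,1$ are the usual abbreviations. An \emph{MV-chain} is a nontrivial totally ordered MV-algebra. By \cite{Mun86}, it has the form $\Gamma(G,u)$ for a totally ordered Abelian group $G$ with strong unit $u>0$. Its domain is $[0,u]$, with $\neg x=u-x$ and $x\oplus y=\min(u,x+y)$. Thus $\stdL=\Gamma(\R,1)$ and $\MV_N=\Gamma(\frac1N\Z,1)$. An assignment \emph{satisfies} a formula if it gives it the top value. Logarithms are to base $2$.

\begin{definition}
For a finite set $\Delta$ of formulas, a \emph{$\Delta$-instance} is a finite nonempty multiset $S$ of formulas, each obtained from a member of $\Delta$ by substituting variables for variables. For an MV-algebra $\A$, let $\val_\A(S)$ be the largest fraction of $S$ satisfied by one assignment in $\A$. We write $\val(S)$ if $\A=\stdL$, and $\val_N(S)$ if $\A=\MV_N$. We put
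\[\Delta_0=\{\,x,\quad y\leftrightarrow\neg x,\quad z\leftrightarrow(x\oplus y)\,\}.\]
\end{definition}

Let $\Delta,\Delta'$ be finite. We say that $\Delta'$ \emph{defines} $\Delta$ in $\A$ if each $\psi(\bar x)\in\Delta$ has a \emph{gadget}: a $\Delta'$-instance in variables $\bar x,\bar y$ such that an assignment to $\bar x$ in $\A$ satisfies $\psi$ exactly when it extends to one satisfying the whole gadget. By naming subformulas (the Tseitin transformation), $\Delta_0$ defines every finite $\Delta$, with the same gadgets in all MV-algebras.

\begin{lemma}\label{lm_gadget}
Let $\Delta'$ define $\Delta$ in $\A$ by gadgets with at most $s$ formulas. Let $S'$ arise from a $\Delta$-instance $S$ by replacing each formula with its gadget, using fresh auxiliary variables. If $\val_\A(S)=1$, then $\val_\A(S')=1$. For each subalgebra $\mathcal B$ of $\A$, we have $1-\val_{\mathcal B}(S')\ge(1-\val_{\mathcal B}(S))/s$.
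\end{lemma}

\begin{proof}
The first claim is immediate. For the second, an assignment that fails a formula also fails a member of its gadget, and $|S'|\le s|S|$.
\end{proof}

We use the following known facts.

\medskip\noindent
{\bf (F1) Models.} The set $\Mod(\psi)\subseteq[0,1]^k$ of tuples satisfying $\psi(x_1,\dots,x_k)$ in $\stdL$ is a finite union of rational polytopes. Every such union in $[0,1]^k$ arises from a formula in $k$ variables \cite{McN,Mun11}.

\medskip\noindent
{\bf (F2) Transfer.} A universal sentence true in the ordered group $\R$ is true in all totally ordered Abelian groups. (Each embeds in a nontrivial divisible one, and the theory of those is complete.) In particular, suppose $\Mod(\psi)$ is described by a Boolean combination of inequalities $\sum c_ix_i\le c_0$ with integer coefficients. Then the same description, with $c_0u$ in place of $c_0$, is valid in every chain $\Gamma(G,u)$.

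\medskip\noindent
{\bf (F3) Expanders} \cite[Section 2]{Din}. There are constants $d$ and $\lambda_0<1$ such that for each $n\ge1$ one can construct, in time polynomial in $n$, a $d$-regular multigraph on $n$ vertices, loops allowed, whose random walk matrix has norm at most $\lambda_0$ on vectors of sum zero. At least $d(1-\lambda_0)|U|/2$ edges leave any set $U$ of at most $n/2$ vertices.

\medskip\noindent
{\bf (F4) Boolean assignment testers} \cite{BGHSV,DR}, \cite[Section 9]{Din}. There are $\rho\in(0,1]$ and a polynomial-time algorithm as follows. Given a Boolean circuit $C(\beta,\tau)$, put $L=\{\beta\mid\exists\tau\; C(\beta,\tau)=1\}$. The algorithm outputs a nonempty list $\Psi$ of clauses with at most three literals, in $\beta$ and further variables. Every $\beta\in L$ extends to an assignment satisfying $\Psi$. If $0<\delta\le1$ and $\beta$ differs from every member of $L$ in at least a $\delta$ fraction of positions, then every extension of $\beta$ falsifies at least a $\rho\delta$ fraction of $\Psi$.

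\medskip
The last fact is often stated without $\tau$. To obtain our form, apply that version to a circuit whose input consists of $\tau$ and at least $|\tau|$ copies of $\beta$, which it checks to be equal, and then identify the copies.

\section{Formulas for which one finite chain suffices}
\label{s_binary}

\begin{definition}
A formula $\psi$ is \emph{of binary type} if $\Mod(\psi)$ is a finite union of polytopes, each given by finitely many weak rational linear inequalities with at most two variables per inequality.
\end{definition}

Formulas in at most two variables are of binary type, and the class is closed under $\wedge$, $\vee$ and $\odot$. It therefore contains the $(\odot,\vee)$-formulas, for which the two-element chain already attains the optimum \cite[Section 3]{HMV}.

We need a rounding that usually respects equations such as $y=2x$ and $y=3x-1$, as well as the order of very close values. We view each value through many affine maps, select one of them by min-wise sampling \cite{Bro}, and round the image.

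\begin{lemma}\label{lm_round}
Let $\mathcal M$ be a finite set of maps $x\mapsto\alpha x+\beta$ with rational $\alpha,\beta$, and let $\eps>0$. There is an $N$ such that every finite $X\subseteq\R$ has a random map $r\colon X\to\frac1N\Z$ with the following property. For all $x,y\in X$ and $f\in\mathcal M$, with probability at least $1-2\eps$, the number $r(y)-f(r(x))$ is zero or has the same sign as $y-f(x)$.
\end{lemma}

\begin{proof}
The group of invertible rational affine maps of the line is solvable, hence amenable. By F{\o}lner's criterion \cite{Fol}, it has a finite nonempty subset $F$ with $|Ff\mathbin\triangle F|\le\eps|F|$ for each nonconstant $f\in\mathcal M$, where $Ff=\{h\circ f\mid h\in F\}$.

Let $W$ consist of the maps $h'\circ f\circ h^{-1}$, other than the identity, with $h,h'\in F$ and $f\in\mathcal M$. Let $Z$ be the set of their fixed points, a finite set of rationals. Choose an integer $C\ge2$ so large that:
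\begin{itemize}
\item[(a)] the slopes of the maps in $F$, $F^{-1}$ and $\mathcal M$ have absolute value at most $C$;
\item[(b)] distinct points of $Z$ are at distance at least $1/C$;
\item[(c)] if $k\in W$ and $|k(w)-w|\le\ell\le1/C$, then $k$ has a fixed point $z$ with $|w-z|\le C\ell$.
\end{itemize}
Condition (c) can be met because $k$ is either a nonzero translation, or has a slope $\alpha\ne1$ and satisfies $|k(w)-w|=|\alpha-1|\,|w-z|$. Put $\Lambda=2C^3$ and fix an integer $J\ge|F|(1+|Z|)(3+\log\Lambda)/\eps$.

\emph{The map.} Choose $j\in\{1,\dots,J\}$ uniformly, put $\ell=2^{-j}/C$, and choose $s\in[0,\ell)$ uniformly. Call the intervals $[s+i\ell,s+(i+1)\ell)$, $i\in\Z$, \emph{cells}. By (b), a cell $c$ contains at most one point of $Z$. Let $\rep(c)$ be this point if it exists, and the unique multiple of $\ell$ in $c$ otherwise. For $w\in\R$ put
\[U(w)=\bigl\{(c,i)\bigm| c\text{ a cell},\ 1\le i\le|\{h\in F\mid h(w)\in c\}|\bigr\},\]
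a set with $|F|$ elements. Order $\bigcup_{x\in X}U(x)$ uniformly at random. Let $c_x$ be the cell of the first element of $U(x)$. By a fixed rule, pick $h_x\in F$ with $h_x(x)\in c_x$, and set
\[r(x)=h_x^{-1}(\rep(c_x)).\]
Then $|r(x)-x|\le C\ell$. All possible values of $r$ have a common denominator $N$ that depends only on $F$, $Z$, $C$ and $J$.

\emph{The estimate.} Call two reals \emph{torn} if they lie in different cells although their distance is at most $\Lambda\ell$. Given $\ell$, reals at distance $t>0$ lie in different cells with probability $\min(1,t/\ell)$. The scales $\ell\ge t$ contribute at most $2$ to the sum of these probabilities, and at most $1+\log\Lambda$ scales satisfy $t/\Lambda\le\ell<t$. So a fixed pair is torn with probability at most $(3+\log\Lambda)/J$.

Fix $x,y,f$. With probability at least $1-\eps$, none of the pairs $(h(y),h(f(x)))$ and $(h(x),z)$, for $h\in F$ and $z\in Z$, is torn. Condition on such $j$ and $s$. Rounding changes $y-f(x)$ by at most $2C^2\ell$, so we are done if $|y-f(x)|>2C^2\ell$.

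Otherwise, for every $h\in F$, the points $h(y)$ and $h(f(x))$ are within $\Lambda\ell$ of each other and hence share a cell. If $f$ is constant with value $\beta$, then $c_y$ contains $h_y(\beta)\in Z$, so $r(y)=\beta$.

If $f$ is nonconstant, then $U(y)=U(f(x))$ and
\[|U(f(x))\mathbin\triangle U(x)|\le|Ff\mathbin\triangle F|\le\eps|F|.\]
Thus with probability at least $1-\eps$, the first element of $U(x)\cup U(y)$ lies in both sets, and $c_x=c_y=:c$. Put $k=h_y\circ f\circ h_x^{-1}$ and $w=h_x(x)$. Both $w$ and $k(w)$ lie in $c$. If $k$ is not the identity, then (c) gives a fixed point $z\in Z$ within $C\ell$ of $w$. The pair $(w,z)$ is not torn, so $z=\rep(c)$. In either case $k$ fixes $\rep(c)$, which means that $r(y)=f(r(x))$.
\end{proof}

\begin{theorem}\label{th_binary}
Let $\Delta$ be a finite set of formulas of binary type and let $\eps>0$. There is an $N$ such that $\val_N(S)\ge(1-\eps)\val(S)$ for every $\Delta$-instance $S$.
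\end{theorem}

\begin{proof}
Fix descriptions of the sets $\Mod(\psi)$, $\psi\in\Delta$, with at most $t$ inequalities per polytope, the bounds $0\le x\le1$ included. Each inequality can be written as $y\le f(x)$ or $y\ge f(x)$ for a rational affine, possibly constant, map $f$. Apply Lemma \ref{lm_round} to these maps and to $\eps/(2t)$.

Let $X$ be the set of values of an optimal assignment for $S$, and compose this assignment with $r$. The tuple of values of a satisfied formula lies in one of its polytopes, and stays there with probability at least $1-\eps$. Hence some outcome of $r$ preserves a $1-\eps$ fraction of the satisfied formulas. Truncating the values to $[0,1]$ does not affect those formulas and gives an assignment in $\MV_N$.
\end{proof}

For such $\Delta$, the encoding of \cite[Section 5]{HMV} therefore gives a $(1-\eps)$-approximation of the infinite-valued optimum from one Boolean partial MaxSAT instance with $O_{\Delta,\eps}(|S|)$ clauses.

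\section{Gap amplification over Abelian groups}
\label{s_amp}

A \emph{basic equation} has the form $\epsilon_1w_1+\dots+\epsilon_5w_5=0$. Here $\epsilon_i\in\{-1,0,1\}$, and each $w_i$ is a variable or one of three \emph{parameters} $t_1,t_2,t_3$; repetitions are allowed. A \emph{switched system} is a nonempty list $E$ of basic equations, with a Boolean circuit that computes from an input string $\tau$ the sublist $E(\tau)$ of \emph{active} equations. A \emph{context} consists of a string $\tau$, an Abelian group $G$, and values of the parameters in $G$. In a context, $\gap(E)$ is the least number of active equations violated by an assignment in $G$, divided by $|E|$.

A \emph{$B$-combination} is an integer linear combination whose coefficients have absolute values summing to at most $B$. Let $E,E'$ be switched systems with the same input strings. We write $E\leadsto_BE'$ if, in every context, each solution of $E(\tau)$ yields a solution of $E'(\tau)$ whose values are $B$-combinations of the old values and the parameters.

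\begin{lemma}\label{lm_step}
There are constants $\gamma\in(0,1]$ and $K$, and a polynomial-time transformation $E\mapsto E'$ of switched systems, such that $|E'|\le K|E|$, the circuit grows by at most $K|E|$ gates, $E\leadsto_KE'$, and in every context $\gap(E')\ge\min(2\gap(E),\gamma)$.
\end{lemma}

\begin{proof}
We follow \cite{Din}, using walks of random length as in \cite{RS} and the linearity test of \cite{BLR} on a box of integer vectors. The construction does not refer to the context; fix one for the analysis. Let $m=|E|$.

\medskip\noindent
{\bf Step 1: the graph.} The vertices of a graph $H$ are the $m$ equations. For each variable or parameter, put an expander from (F3) on the set of its occurrences, and regard its edges as joining the corresponding equations. Add an expander on all vertices. Then $H$ is $6d$-regular, and its walk matrix $P$ has norm at most $\lambda=(5+\lambda_0)/6$ on vectors of sum zero.

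Suppose each equation $v$ has its own assignment $\sigma(v)$ to its variables. Call a pair $(v,w)$ \emph{bad} if $\sigma(v)$ and $\sigma(w)$ differ on a common variable, or if one of $v,w$ is active and violated by its own assignment. Let $f$ be the probability that a random step from a uniform vertex is bad. We claim that
\begin{equation}\label{eq_bad}
\gap(E)\le\Bigl(1+\frac{12}{1-\lambda_0}\Bigr)f .
\end{equation}
Give each variable the value most frequent among its occurrences. Any other value is taken on at most half of the occurrences, and all expander edges leaving that set of occurrences are bad. There are $6dmf$ bad directed edges, so by (F3) at most $12mf/(1-\lambda_0)$ occurrences deviate from the chosen value. A violated active equation either contains such an occurrence or is violated by its own assignment. The latter happens for at most $mf$ equations, and \eqref{eq_bad} follows.

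\medskip\noindent
{\bf Step 2: walks.} Let $T$ be a positive integer, to be fixed at the end. An \emph{opinion} of a vertex $a$ is an assignment $O_a$ to the variables of all equations within distance $T$ of $a$. A pair $(a,b)$ is \emph{consistent} if $O_a$ satisfies the active equations within distance $T$ of $a$, and $O_a,O_b$ agree on common variables.

Take a random walk $X_0,\dots,X_{2T}$ from a uniform vertex, and an independent uniform $L\in\{1,\dots,2T\}$. We claim that for any opinions,
\begin{equation}\label{eq_walk}
\Pr[(X_0,X_L)\text{ is inconsistent}]\ge c_1\min(T\gap(E),1),
\end{equation}
where $c_1\in(0,1]$ depends only on $\lambda_0$.

Let $a(v)$ be the end of a walk from $v$ whose length is uniform in $\{0,\dots,T-1\}$. Let $\sigma(v)$ be a most probable restriction of $O_{a(v)}$ to the variables of $v$, and let $p(v)$ be its probability. Consider an adjacent pair $(v,w)$ that is bad for $\sigma$, and independent $a=a(v)$ and $b=a(w)$. Both opinions cover both equations. Consistency of $(a,b)$ requires each of three events:
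\begin{itemize}
\item the opinions agree on the variables of $v$, which has probability at most $p(v)$;
\item they agree on the variables of $w$, which has probability at most $p(w)$;
\item it is not the case that $O_a$ restricts to $\sigma(v)$ and $O_b$ to $\sigma(w)$, which has probability $1-p(v)p(w)$.
\end{itemize}
One of these three numbers is at most $2/3$. So $(a,b)$ is inconsistent with probability at least $1/3$, however large $G$ is.

Let $\xi=0$ if $(X_0,X_L)$ is consistent. Otherwise let $\xi$ count the $i\in\{1,\dots,L\}$ such that $(X_{i-1},X_i)$ is bad, $i-1<T$ and $L-i<T$. Each element of $\{0,\dots,T-1\}^2$ equals $(i-1,L-i)$ for exactly one pair $(i,L)$. Given the $i$-th step, the parts of the walk before and after it are independent walks from its two ends. Therefore
\[\mathbb E[\xi]\ge\frac{T^2}{2T}\cdot\frac f3=\frac{Tf}6 .\]

Let $q(v)$ be the probability that a step from $v$ is bad. With the inner product of the uniform distribution, steps $i$ and $i+j$, for $j\ge1$, are both bad with probability $\langle q,P^{j-1}q\rangle\le f^2+\lambda^{j-1}f$. Since $\xi$ is at most the number of bad steps in the whole walk,
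\[\mathbb E[\xi^2]\le2Tf\Bigl(1+\frac2{1-\lambda}+4Tf\Bigr).\]
If $f>0$, the Cauchy--Schwarz inequality gives
\[\Pr[\xi>0]\ge\frac{Tf}{72\,(1+2/(1-\lambda)+4Tf)} .\]
Together with \eqref{eq_bad}, this proves \eqref{eq_walk}.

\medskip\noindent
{\bf Step 3: blocks.} For a vertex $a$, let $\ell_1,\dots,\ell_k$ be the left-hand sides of the equations within distance $T$. Let $J_a\subseteq\{1,\dots,k\}$ index the active ones; only this set depends on $\tau$. A \emph{block} $y_a\in G^D$ consists of an opinion of $a$, copies of the three parameters, and a coordinate $z_{J,j}$ for each $J\subseteq\{1,\dots,k\}$ and each $j\in\{1,\dots,k\}\setminus J$. After padding, $D$ depends only on $T$. For a pair $(a,b)$, consider these conditions, where the coordinates $z_{J,j}$ are those of $y_a$:
\begin{itemize}
\item[(B1)] the copies of the parameters in $y_a$ have the correct values;
\item[(B2)] $\ell_j(y_a)=\sum_{J\not\ni j}z_{J,j}$ for all $j$, and $y_a,y_b$ agree on common variables;
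\item[(B3)] $z_{J,j}=0$ whenever $J\ne J_a$.
\end{itemize}
They imply that $(a,b)$ is consistent. Conversely, a solution of $E(\tau)$ gives blocks satisfying them for all pairs: put $z_{J_a,j}=\ell_j(y_a)$ for $j\notin J_a$, and let the other $z_{J,j}$ and the padding be $0$.

Condition (B2) says that certain integer linear forms in $y_a,y_b$ vanish. Let $R\ge1$ be an integer, depending only on $T$, that bounds the absolute values of the coefficients in every subset sum of these forms.

\medskip\noindent
{\bf Step 4: the new system.} Put $\delta=1/1000$, $M=1000DR$ and $Q=\{1,\dots,M\}^D$. Call $c\in\Z^D$ \emph{short} if $\|c\|_\infty\le R$. Translation by a short vector changes the uniform distribution on $Q$ by at most $\delta$ in total variation.

The variables of $E'$ are $Y_a(p)$, for vertices $a$ and $p\in\{-R,\dots,2M\}^D$. Write $Y_a[c]$ for $Y_a(p+c)-Y_a(p)$ with a fresh uniform $p\in Q$. To sample an equation, choose $(a,b)=(X_0,X_L)$ as in Step 2, and then choose uniformly one of five tests.
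\begin{enumerate}
\item $Y_a(p)+Y_a(p')=Y_a(p+p')$, for independent uniform $p,p'\in Q$.
\item The same for $Y_b$.
\item $Y_a[e]=t_i$, where $i\in\{1,2,3\}$ is uniform and $e$ is the unit vector of the copy of $t_i$.
\item $Y_a[c]+Y_b[c']=0$, where $c\cdot y_a+c'\cdot y_b$ is the sum of a uniform subset of the forms in (B2).
\item $Y_a[c]=0$, where $c\cdot y_a$ is the form $\sum_{J\in\mathcal J}\sum_{j\in U\setminus J}z_{J,j}$, for a uniform family $\mathcal J$ of subsets of $\{1,\dots,k\}$ and an independent uniform $U\subseteq\{1,\dots,k\}$.
\end{enumerate}
Equations from tests 1--4 are always active. An equation from test 5 is active exactly when $J_a\notin\mathcal J$.

Let $E'$ list the outcomes, with multiplicities proportional to their probabilities. Given $X_0$, these probabilities have a common denominator depending only on $T$. So $|E'|=O_T(m)$, and $O_T(m)$ further gates compute which equations are active. If the blocks come from a solution of $E(\tau)$, then $Y_a(p)=p\cdot y_a$ solves $E'(\tau)$. Hence $E\leadsto_{10MD}E'$.

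\medskip\noindent
{\bf Step 5: soundness.} Take any assignment for $E'$. Call a table $Y=Y_a$ \emph{good} if it fails test 1 with probability at most $\delta$. Let $Y$ be good and $c$ short. With probability at least $1-4\delta$ over $p,p'\in Q$, both $Y(p)+Y(p')$ and $Y(p+c)+Y(p'-c)$ equal $Y(p+p')$, and then
\[Y(p+c)-Y(p)=Y(p')-Y(p'-c).\]
Fixing a suitable $p'$, we obtain $g(c)\in G$ with $\Pr[Y[c]\ne g(c)]\le4\delta$.

Suppose $c$, $c'$ and $c+c'$ are short. Outside an event of probability at most $13\delta<1$, the differences $Y(p+c)-Y(p)$, $Y(p+c+c')-Y(p+c)$ and $Y(p+c+c')-Y(p)$ equal $g(c)$, $g(c')$ and $g(c+c')$. So $g(c+c')=g(c)+g(c')$. It follows that $g(c)=c\cdot y_a$ for all short $c$, where $y_a$ lists the values of $g$ on the unit vectors. For tables that are not good, put $y_a=0$.

Let $(a,b)$ be inconsistent for the opinions in these blocks. If $Y_a$ or $Y_b$ is not good, then test 1 or 2 fails with probability more than $\delta$. Assume both are good. One of (B1)--(B3) fails. Note that if some elements of an Abelian group are not all zero, then a uniform subset sum of them is nonzero with probability at least $1/2$.
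\begin{itemize}
\item If (B1) fails, test 3 fails with probability at least $1/3-4\delta$.
\item If (B2) fails, test 4 fails with probability at least $1/2-8\delta$.
\item If (B3) fails at $J$, the inner sum for $J$ in test 5 is nonzero with probability at least $1/2$. Independently, $J_a\notin\mathcal J$ with probability $1/2$. Given both events, the double sum is nonzero with probability at least $1/2$. So test 5 is active and fails with probability at least $1/8-4\delta$.
\end{itemize}
In all cases, the equation sampled for $(a,b)$ is active and violated with probability at least $\delta/5$. By \eqref{eq_walk}, $\gap(E')\ge\gamma\min(T\gap(E),1)$ for $\gamma=\delta c_1/5$. As $\gamma$ does not depend on $T$, we may take $T=\lceil2/\gamma\rceil$.
\end{proof}

A positive gap is at least $1/|E|$, so $\lceil\log|E|\rceil$ applications of the lemma give the following.

\begin{corollary}\label{cor_amp}
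From a switched system $E$ one can compute in polynomial time a switched system $E^*$ and an integer $B\le|E|^{O(1)}$ such that $E\leadsto_BE^*$, and $\gap(E^*)\ge\gamma$ in every context in which $E(\tau)$ has no solution.
\end{corollary}

\section{A PCP theorem for MV-chains}
\label{s_pcp}

Corollary \ref{cor_amp} handles equations, whereas a formula expresses many inequalities. We first reduce satisfiability to a Boolean computation and a single equation in two nonnegative unknowns.

\begin{definition}
A pair $(a,b)$ of nonnegative integers \emph{fits} the chain $\Gamma(G,u)$ if $ag+bh=u$ holds in $G$ for some $g,h\in[0,u]$. A Boolean circuit $C(a,b,w)$, with $a,b$ written in binary, \emph{accepts} the pair $(a,b)$ if $C(a,b,w)=1$ for some $w$.
\end{definition}

For example, $(q,0)$ with $q\ge1$ fits $\stdL$, and it fits $\MV_N$ exactly when $q$ divides $N$. The case distinction in the next proof is a quantitative form of the one between finite and infinite rank in Gispert's classification of MV-chains \cite{Gis}.

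\begin{lemma}\label{lm_two}
From a formula $\phi$ one can compute in polynomial time a circuit $C_\phi$ such that, for every MV-chain $\A$, the formula $\phi$ is satisfiable in $\A$ if and only if $C_\phi$ accepts a pair that fits $\A$.
\end{lemma}

\begin{proof}
We use the tableau of \cite[Section 6]{HMV}, which goes back to \cite{Hah}. Name the $l$ subformulas of $\phi$ by a vector $z$ of variables. A \emph{branch} chooses, for each equation $z_k=z_i\oplus z_j$, either $z_k=z_i+z_j\le1$ or $z_k=1\le z_i+z_j$. Add the equations for negations, the bounds $0\le z_i\le1$, and the requirement that $\phi$ has value $1$. This gives a system $Mz\le c$ with $O(l)$ rows and bounded integer entries. The formula is satisfiable in $\A=\Gamma(G,u)$ exactly when $Mz\le cu$ is solvable in $G$ for some branch.

The circuit checks that $a,b\ge1$ and that $w$ consists of a branch and integer vectors $p,q$ with $Mp\le ca$ and $Mq\le cb$. All numbers have polynomial length, for a polynomial determined by the argument below. If an accepted pair satisfies $ag+bh=u$ with $g,h\ge0$, then $z=pg+qh$ solves $Mz\le cu$.

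Conversely, let $X=(z,u)\in G^{l+1}$ solve the homogeneous system $Mz\le cs$ in the unknowns $(z,s)$. Turn the inequalities that are tight at $X$ into equations. Let $\mathcal K$ be the real cone defined by the resulting system, and let $\Lambda$ be the lattice of integer solutions of its equations.

By (F2), the equations have a real solution that satisfies $s>0$ and the remaining inequalities strictly. By the standard size bounds for linear inequalities and linear Diophantine equations \cite[Chapters 5 and 10]{Sch}, there are vectors of polynomial size as follows:
\begin{itemize}
\item $P_0\in\Lambda$, with last coordinate $a_0\ge1$, satisfying the remaining inequalities strictly;
\item $V\in\Lambda$, whose last coordinate $d\ge1$ generates the group of last coordinates of $\Lambda$.
\end{itemize}
The lattice $\Lambda$ is a direct summand of $\Z^{l+1}$, and the matrix of the equations is injective on a complementary summand. Since $G$ is torsion-free, $X$ is a combination of a basis of $\Lambda$ with coefficients in $G$. Hence $u=dv$ for some $v\in G$.

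Choose a positive integer $t$ of polynomial size with $tP_0+V\in\mathcal K$, and put $k=ta_0$. Let $P$ be any integer point of $\mathcal K$ with last coordinate $a\ge1$. Then $atP_0+V$ is an integer point of $\mathcal K$ with last coordinate $b=ak+d$. So $C_\phi$ accepts $(a,b)$, provided $P$ has polynomial size. Both $a$ and $b$ are multiples of $d$. For each $y\in G$, the elements
\[g=\frac bd\,y-kv,\qquad h=v-\frac ad\,y\]
satisfy $ag+bh=(b-ak)v=u$. It remains to choose $P$ and $y$ so that $g,h\ge0$; then $g,h\le u$ holds as well.

By H\"older's theorem, there is an order-preserving homomorphism $\pi\colon G\to\R$ with $\pi(u)=1$. Put $b_0=a_0k+d$.

\emph{Case 1: some $e\in G$ has $0<\pi(e)<1/(a_0b_0)$.} Take $P=P_0$. As $y$ runs through the integer multiples of $e$, the number $\pi(h)$ moves in steps smaller than $1/b$. So we can arrange that $0<\pi(h)<1/b$. Then $\pi(g)=(1-b\pi(h))/a>0$, and $g,h>0$.

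\emph{Case 2: there is no such $e$.} Then $\pi(G)=\frac1a\Z$ for a positive integer $a\le a_0b_0$. Take $P=a\pi(X)$, an integer point of $\mathcal K$ with entries in $[0,a]$ and last coordinate $a$. Choose $e$ with $\pi(e)=1/a$ and put $\iota=v-\frac ade$, so that $\pi(\iota)=0$. For $y=e-|\iota|$, we get $h=\iota+\frac ad|\iota|\ge0$ and $\pi(h)=0$. Thus $\pi(g)=1/a$, and $g>0$.
\end{proof}

\begin{lemma}\label{lm_fit}
There are $\eta_0>0$ and a polynomial-time algorithm that maps a circuit $C(a,b,w)$ to a $\Delta_0$-instance $S_C$ with the following property for every MV-chain $\A$. If $C$ accepts a pair that fits $\A$, then $\val_\A(S_C)=1$. Otherwise $\val_\A(S_C)\le1-\eta_0$.
\end{lemma}

\begin{proof}
Let $a,b$ have $n$ digits, and call the three parameters $g,h,u$. Define a switched system $E$ with input $(a,b)$. It contains the equations $s_0=0$ and $s_n=u$, which are always active, and the equations
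\[s_i=s_{i-1}+s_{i-1}+\alpha g+\alpha'h\qquad(1\le i\le n,\ \ \alpha,\alpha'\in\{0,1\}).\]
Such an equation is active when $\alpha,\alpha'$ are the $i$-th digits of $a,b$, counted from the most significant one. So $E(a,b)$ is solvable exactly when $ag+bh=u$. If moreover $g,h\in[0,u]$ in an ordered group, then the solution lies in $[0,u]$. Let $E^*$ and $B$ be given by Corollary \ref{cor_amp}.

We represent each variable $x$ of $E^*$ as $k_xu+x^\circ$, with an integer $k_x$ and a propositional variable $x^\circ$. For the parameters, put $k_g=k_h=k_u=0$, let $g^\circ,h^\circ$ be propositional variables, and let $u^\circ$ be the truth constant $1$. An equation $e$ of the form $\sum\epsilon_iw_i=0$ then says
\[\sum\epsilon_iw_i^\circ=\kappa_eu,\qquad\text{where }\kappa_e=-\sum\epsilon_ik_{w_i}.\]
This can hold only if $|\kappa_e|\le5$.

A \emph{plan} is a tuple $(a,b,w,(k_x)_x)$ such that $C(a,b,w)=1$, all $|k_x|\le B$, and $|\kappa_e|\le5$ for all $e\in E^*(a,b)$. Its \emph{flag string} has a bit $\beta_{e,\kappa}$ for each $e\in E^*$ and $\kappa\in\{-5,\dots,5\}$. This bit is $1$ exactly when $e$ is active and $\kappa=\kappa_e$. A circuit of polynomial size checks a plan and its flag string. Let $\Psi$ be the list of clauses that (F4) gives for the set $L$ of flag strings of plans, written with $\neg$ and $\vee$.

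By (F1) and (F2), there is a formula $\theta_{e,\kappa}$ that is satisfied in any chain exactly when $\sum\epsilon_iw_i^\circ=\kappa u$. Let $\Theta$ list the $11|E^*|$ formulas
\[\neg\beta_{e,\kappa}\vee\theta_{e,\kappa}.\]
Let $S$ consist of $|\Theta|$ copies of $\Psi$ and $|\Psi|$ copies of $\Theta$. There are finitely many choices of the $\epsilon_i$ and $\kappa$, so $S$ is an instance over a finite set of formulas independent of $C$.

For {\bf completeness}, suppose an accepted pair fits $\A=\Gamma(G,u)$, with witnesses $g,h$. Then $E^*(a,b)$ has a solution in $[-Bu,Bu]$. Since $G$ is totally ordered, each value can be written as $k_xu+x^\circ$ with $|k_x|\le B$ and $x^\circ\in[0,u]$. This gives a plan. Its flag string, together with the values $x^\circ$, $g^\circ=g$ and $h^\circ=h$, satisfies $\Theta$. The flag string also has a Boolean extension satisfying $\Psi$.

For {\bf soundness}, suppose no accepted pair fits $\A$, and take any assignment in $\A$. Round each flag and each other variable of $\Psi$ to $1$ if it has the top value, and to $0$ otherwise. In a chain, a satisfied clause has a literal with the top value, so it stays satisfied after rounding. Put $\delta=\gamma/22$.

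If the rounded flags differ from every member of $L$ in at least a $\delta$ fraction of positions, then at least a $\rho\delta$ fraction of $\Psi$ is not satisfied. Otherwise they differ from the flag string of some plan in fewer than $\gamma|E^*|/2$ positions. Give the parameters $g,h$ the values of $g^\circ,h^\circ$. The pair $(a,b)$ of the plan does not fit $\A$, so $E(a,b)$ has no solution in $G$. Hence the values $k_xu+x^\circ$ violate at least $\gamma|E^*|$ active equations $e$. For at least $\gamma|E^*|/2$ of these, $\beta_{e,\kappa_e}$ has the top value, and $\neg\beta_{e,\kappa_e}\vee\theta_{e,\kappa_e}$ is not satisfied. This is at least a $\delta$ fraction of $\Theta$.

In both cases at least a $\rho\delta/2$ fraction of $S$ fails. We obtain $S_C$ from $S$ by the Tseitin transformation and Lemma \ref{lm_gadget}.
\end{proof}

Lemmas \ref{lm_two} and \ref{lm_fit} together give the main result.

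\begin{theorem}\label{th_pcp}
There are $\eta_0>0$ and a polynomial-time algorithm that maps each formula $\phi$ to a $\Delta_0$-instance $S_\phi$ such that, for every MV-chain $\A$:
\begin{itemize}
\item[(i)] if $\phi$ is satisfiable in $\A$, then $\val_\A(S_\phi)=1$;
\item[(ii)] if $\phi$ is not satisfiable in $\A$, then $\val_\A(S_\phi)\le1-\eta_0$.
\end{itemize}
\end{theorem}

\begin{corollary}
For every MV-chain $\A$, distinguishing $\Delta_0$-instances with $\val_\A=1$ from those with $\val_\A\le1-\eta_0$ is polynomial-time equivalent to satisfiability in $\A$. In particular, for some subalgebras of $\stdL$ no algorithm makes this distinction.
\end{corollary}

\begin{proof}
One reduction is Theorem \ref{th_pcp}, and the other takes the conjunction of the instance. Subalgebras with undecidable satisfiability exist by \cite[Theorem 6.6]{HS}.
\end{proof}

In Theorem \ref{th_pcp}, no finite set $\Delta$ of formulas of binary type can replace $\Delta_0$, for any gap $\eta>0$ and any running time. Indeed, take $N$ from Theorem \ref{th_binary} for $\eps=\eta/2$, and a formula $\phi$ whose only model is $1/(N+1)$. Then (i) for $\stdL$ contradicts (ii) for $\MV_N$.

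\section{Analysis of finite-valued reductions}
\label{s_finite}

We first show that addition can be recovered from any formula that is not of binary type.

\begin{lemma}\label{lm_add}
If $\psi$ is not of binary type, then $\psi$ together with finitely many formulas in at most two variables defines $\Delta_0$ in $\stdL$.
\end{lemma}

\begin{proof}
Let $R=\Mod(\psi)\subseteq\R^k$. Fix a finite arrangement of rational hyperplanes such that $R$ is a union of its relatively open cells. For $p\in R$, define the \emph{local cone}
\[K_p=\{v\mid p+tv\in R\text{ for all sufficiently small }t>0\}.\]
It is a finite union of closed rational polyhedral cones, and depends only on the cell of $p$. Near $p$, the sets $R$ and $p+K_p$ coincide. Put
\[L_p=\bigcap_q\,(K_q\cap-K_q),\]
where $q$ ranges over the points of $R$ whose cell has $p$ in its closure. These $K_q$ are exactly the local cones of the set $K_p$ at its points.

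We claim that $L_p=\{v\mid K_p+\R v=K_p\}$. The inclusion $\supseteq$ is clear. Conversely, if $v\in L_p$ and $w\in K_p$, then $\{t\mid w+tv\in K_p\}$ is nonempty, closed and open, hence all of $\R$. So $L_p$ is a linear subspace. It is rational, being a finite union of rational cones. It depends only on the cell of $p$ and contains the directions of that cell. Thus there are only finitely many affine spaces $p+L_p$, and they are rational. Also, $R$ contains a neighbourhood of $p$ in $p+L_p$.

The space $L_p^\perp$ is spanned by its nonzero vectors of minimal support, and these can be scaled to be rational. Suppose that for every $p$ all these supports have at most two elements. Then each $p+L_p$ is an intersection of rational hyperplanes involving at most two variables each. Consider the finite arrangement of all these hyperplanes, and one of its cells $c$. If $p\in c\cap R$, then $c\subseteq p+L_p$. So $c\cap R$ is open as well as closed in $c$, and is either empty or equal to $c$. Since $R$ is closed and bounded, it is a union of closures of bounded cells of this arrangement. Then $\psi$ is of binary type, contrary to the assumption.

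Hence for some $p$, the space $L=L_p$ has a rational vector $\alpha\in L^\perp$ of minimal support $I$ with $|I|\ge3$, say $1,2,3\in I$. By minimality, the projection of $L$ to the coordinates in $I$ is the whole hyperplane $\alpha\cdot v=0$.

Choose a rational point $q$ in each cell used in the definition of $L$. For a small enough rational $\delta>0$, a vector $v\in[-\delta,\delta]^k$ lies in $L$ exactly when $q+v\in R$ and $q-v\in R$ for all these $q$. Represent $v_i$ by the truth value $\frac12+\frac{v_i}{2\delta}$. Each condition $q\pm v\in R$ is expressed by a copy of $\psi$ in fresh variables, tied to these truth values by linear equations in two variables. By (F1), such equations are expressed by two-variable formulas.

For a small rational $\mu>0$, add the equations
\[\alpha_1v_1=\mu x,\qquad\alpha_2v_2=\mu y,\qquad\alpha_3v_3=-2\mu s,\qquad v_i=0\quad(i\in I\setminus\{1,2,3\}).\]
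They force $s=(x+y)/2$. Conversely, the projection of $L$ has a linear right inverse, so for small $\mu$ all $x,y\in[0,1]$ extend to a solution. Adding $z\leftrightarrow(s\oplus s)$ gives a gadget for $z\leftrightarrow(x\oplus y)$. The other members of $\Delta_0$ have at most two variables.
\end{proof}

\begin{theorem}\label{th_lower}
Let $\Delta$ be a finite set of formulas that defines $\Delta_0$ in $\stdL$. There are $\eta,c>0$ such that the following hold, where $N$ is called \emph{adequate} for $S$ if $\val_N(S)>1-\eta$.
\begin{itemize}
\item[(a)] For all large $m$, there is a $\Delta$-instance $S$ with $|S|\le m$ and $\val(S)=1$ for which every adequate $N$ is at least $2^{m/(\log m)^c}$.
\item[(b)] For all large $m$, if a finite set $\mathcal N$ of positive integers contains an adequate number for each $\Delta$-instance $S$ with $|S|\le m$ and $\val(S)=1$, then $\sum_{N\in\mathcal N}\log N\ge2^{m^{1/c}}$.
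\item[(c)] Unless $\NP=\coNP$, no polynomial-time algorithm maps each $\Delta$-instance $S$ with $\val(S)=1$ to a list of positive integers, in binary, that contains a number adequate for $S$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemmas \ref{lm_fit} and \ref{lm_gadget}, there is an $\eta_1>0$ such that any circuit accepting only pairs $(q,0)$ with $q\ge2$ can be turned in polynomial time into a $\Delta$-instance $S$ with two properties. If some pair is accepted, then $\val(S)=1$. If no accepted $q$ divides $N$, then $\val_N(S)\le1-\eta_1$.

Let $S_q$ be the instance for the circuit that accepts only $(q,0)$. Then $|S_q|\le(2\log q)^{c_0}$ for a constant $c_0$. Put $\eta=\eta_1/4$ and $c=c_0+2$.

(a) Let $k=\lfloor m/(\log m)^{c_0+1}\rfloor$ and $s=\lceil(4\log k)^{c_0}\rceil$. The first $k$ primes $p$ are at most $k^2$, so $|S_p|\le s$. Repeat each $S_p$ so that it has between $s$ and $2s$ formulas, and let $S$ be the union, with disjoint variables for different primes. Then $\val(S)=1$, and $|S|\le2sk\le m$ for large $m$. If fewer than $k/2$ of the primes divide $N$, every assignment in $\MV_N$ fails at least $\eta_1sk/2\ge\eta|S|$ formulas. So an adequate $N$ is at least $2^{k/2}\ge2^{m/(\log m)^c}$.

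(b) Every prime $p$ with $2\log p\le m^{1/c_0}$ divides a member of $\mathcal N$, because $|S_p|\le m$. By Chebyshev's estimate, the logarithms of these primes sum to $\Omega(2^{m^{1/c_0}/2})$. This exceeds $2^{m^{1/c}}$ for large $m$.

(c) By Ingham's theorem \cite{Ing}, there is a $k_0$ such that a prime lies between $k^3$ and $(k+1)^3$ for each $k\ge k_0$. Let $\chi$ be a Boolean formula in $n$ variables, and identify its assignments with the integers in $[0,2^n)$. Build a circuit that accepts exactly the pairs $(q,0)$ such that $q$ is prime and $\lfloor q^{1/3}\rfloor-k_0$ is a satisfying assignment of $\chi$. Primality is decidable in polynomial time \cite{AKS}, so this takes polynomial time. Let $S$ be the resulting instance.

Run the supposed algorithm on $S$ within its polynomial time bound, and treat a missing or malformed output as the empty list. If $\chi$ is satisfiable, then $\val(S)=1$, and some listed number has an accepted prime factor. If $\chi$ is unsatisfiable, no prime is accepted. So the prime factorizations of the listed numbers, with no factor accepted, form a polynomial certificate that $\chi$ is unsatisfiable. Hence $\NP=\coNP$.
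\end{proof}

For fixed $\Delta$, applying \cite{AC} to an optimal submultiset shows that some $N\le2^{O(|S|)}$ attains the exact optimum. Thus (a) is optimal up to the polylogarithmic factor in the exponent. Part (b) covers both options discussed in \cite{HMV}: a search through denominators of polynomial length, fixed in advance, needs $2^{m^{\Omega(1)}}$ of them, and a single denominator must be doubly exponential in a power of $m$. Part (c) covers choices that depend on the instance.

Theorem \ref{th_binary}, Lemma \ref{lm_add} and Theorem \ref{th_lower} combine into the dichotomy.

\begin{theorem}\label{th_dichotomy}
Let $\mathcal F$ be a set of formulas that contains all formulas in at most two variables.
\begin{itemize}
\item[(i)] If all members of $\mathcal F$ are of binary type, then for each finite $\Delta\subseteq\mathcal F$ and each $\eps>0$ there is an $N$ with $\val_N(S)\ge(1-\eps)\val(S)$ for all $\Delta$-instances $S$.
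\item[(ii)] Otherwise, statements (a)--(c) of Theorem \ref{th_lower} hold for some finite $\Delta\subseteq\mathcal F$ and some $\eta,c>0$.
\end{itemize}
\end{theorem}

\section{MV-algebras that are not chains}
\label{s_nonchain}

Every MV-algebra is a subdirect product of chains, so one might expect Theorem \ref{th_pcp} to hold for all MV-algebras. The next result rules this out for every finite set of formulas and every constant gap, even with no bound on the size of $S_\phi$.

\begin{theorem}
For each $n\ge1$ there are an MV-algebra $\A_n$ and a formula $\phi_n$ satisfiable in $\A_n$, with the following property. For each finite $\Delta$ there is a constant $c$, independent of $n$, such that every $\Delta$-instance $S$ with $\val_{\A_n}(S)=1$ has $\val_N(S)\ge1-c/n$ for some $N$ for which $\phi_n$ is not satisfiable in $\MV_N$.
\end{theorem}

\begin{proof}
Take distinct odd primes $p_1,q_1,\dots,p_n,q_n$. By (F1), there is a formula $\phi_n$ whose set of models is
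\[P=\{(x,y)\in[0,1]^{2n}\mid\text{for each }i,\ x_i=1/p_i\text{ or }y_i=1/q_i\}.\]
Let $\A_n$ be the algebra of restrictions to $P$ of functions defined by formulas. The coordinate functions satisfy $\phi_n$ in $\A_n$. An assignment satisfying $S$ in $\A_n$ is a map $F$ on $P$ such that $F(w)$ satisfies $S$ in $\stdL$ for every $w\in P$. This map is continuous and piecewise affine with integer coefficients.

For each member of $\Delta$, fix affine forms whose signs at a real tuple determine whether the tuple lies in its set of models. Let $c$ bound the number of forms per formula. Each formula of $S$ inherits its forms by substitution.

Let $w_0$ have $x_i=1/p_i$ and $y_i=1/q_i$ for all $i$. For $i=1,\dots,n$, obtain $w_i\in P$ from $w_{i-1}$ by increasing $x_i$ to a dyadic rational. Make the increase so small that $F$ is affine on the segment $[w_{i-1},w_i]$, and every form that is nonzero at $F(w_{i-1})$ is nonzero at $F(w_i)$. Each form changes from zero to nonzero in at most one step. Hence there is a step $i$ in which at most $c|S|/n$ formulas have such a form. Call the other formulas \emph{quiet}.

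Put $w=w_{i-1}$. Let $w(s)$ be $w$ with $x_i$ increased by $s$, and let $w'(t)$ be $w$ with $y_i$ increased by $t$. For small $s,t>0$, both points lie in $P$, and
\[F(w(s))=F(w)+s\alpha,\qquad F(w'(t))=F(w)+t\beta\]
for fixed integer vectors $\alpha,\beta$. Consider $z=F(w)+s\alpha+t\beta$.

If a form of a quiet formula vanishes at $F(w)$, then it vanishes at $F(w_i)$, so its linear part vanishes on $\alpha$. It therefore has the same value at $z$ as at $F(w'(t))$. A form that is nonzero at $F(w)$ has the same sign at these two points when $s,t$ are small. So the variables of each quiet formula take values in $[0,1]$ at $z$, and satisfy it.

Choose small $s,t$ such that $1/p_i+s$ and $1/q_i+t$ are dyadic. The expression $z=F(w(s))+t\beta$ shows that the denominators of $z$ are prime to $p_i$. The expression $z=F(w'(t))+s\alpha$ shows that they are prime to $q_i$. Truncating $z$ to $[0,1]$ gives an assignment that satisfies all quiet formulas in some $\MV_N$ with $N$ prime to $p_iq_i$. This chain contains neither $1/p_i$ nor $1/q_i$, so $\phi_n$ is not satisfiable in it.
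\end{proof}

\section{Concluding remarks}

For fragments containing the two-variable formulas, the cost of finite-valued approximation is decided by whether addition is definable. If it is not, each finite set of formulas and each accuracy are served by a fixed chain. If it is, then for some finite set the cardinalities known from the exact problem are nearly necessary, even at a constant approximation ratio. These lower bounds concern evaluating the given instance in a finite chain. They do not apply to reductions that re-encode it, and they support the preference of \cite{HMV} for a reduction to infinite-valued satisfiability.

Three questions remain open. We do not know whether the bound in Theorem \ref{th_lower}(a) can be raised to $2^{\Omega(m)}$. We have not determined the best ratio that a fixed finite chain can guarantee on $\Delta_0$-instances. Finally, Theorem \ref{th_dichotomy} does not classify fragments that omit some two-variable formulas.

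\end{document}
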